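\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}

\begin{document}

\title{Continuous solutions to the system of\\ Schr\"odinger's functional equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mikami and Feng introduced a system of Schr\"odinger's functional equations as an entropic analog of the Knothe--Rosenblatt rearrangement. Under a convexity assumption on the kernel, they constructed measurable solutions that are continuous in the last variable, and asked whether a jointly continuous solution exists. We prove that it does. We also replace convexity by a weak Harnack-type condition, which covers triangular diffusions to which their theorem does not apply. For a class of kernels that includes the classical single equation, the uniform version of this condition is necessary and sufficient for the existence, for all admissible marginals, of a continuous solution with the same zeros as the target density. The accompanying moment condition is sharp. No prescribed modulus of continuity can be guaranteed, even for the heat kernel and smooth positive densities.
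\end{abstract}

\section{Introduction}\label{sec:1}

Write $\mathcal P(\R^d)$ for the space of Borel probability measures on $\R^d$, equipped with the weak topology. For $\mu\in\mathcal P(\R^d)$, let $\Phi_{\mu,k}(\cdot\,|x_1,\dots,x_{k-1})$ be the conditional distribution function of the $k$th coordinate given the preceding ones. If $\mu$ has a density, then the recursion
\[
T_k:=\inf\{t\in\R:\Phi_{\nu,k}(t|T_1,\dots,T_{k-1})\ge\Phi_{\mu,k}(x_k|x_1,\dots,x_{k-1})\},\quad 1\le k\le d,
\]
defines a map that carries $\mu$ to $\nu\in\mathcal P(\R^d)$. This is the Knothe--Rosenblatt rearrangement \cite{K,R}. Its $k$th step solves an optimal transport problem in which the coupling of the earlier coordinates is frozen. Mikami and Feng \cite{MF} replaced each of these transport problems by a Schr\"odinger problem. The present paper concerns the regularity of solutions to the resulting equations.

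The theory of a single equation goes back to Fortet \cite{F} and Beurling \cite{B}. We use it in the following form.

\begin{theorem}[Jamison \cite{J}, Theorem 3.2; Mikami \cite{M}, Theorem 2.1]\label{thm1.1}
Let $1\le\ell\le d$, $k\in C(\R^d\times\R^\ell;(0,\infty))$, $m\in\mathcal P(\R^d)$ and $m'\in\mathcal P(\R^\ell)$. There is exactly one product $\alpha\otimes\beta$ of $\sigma$-finite measures such that $k(x,v)\alpha(dx)\beta(dv)$ has marginals $m$ and $m'$. For $\varphi\in C_c(\R^d\times\R^\ell)$, the integral $\int\varphi\,d(\alpha\otimes\beta)$ is continuous with respect to locally uniform convergence of $k$ and weak convergence of $m$ and $m'$.
\end{theorem}

In \cite{J,M} the two spaces coincide. To obtain the form above, regard $\R^\ell$ as a subspace of $\R^d$ and extend $k$ by projection.

We now recall the system of \cite{MF}. Let $d=d_1+\dots+d_N$, with $N,d_i\ge1$, and $n_i:=d_1+\dots+d_i$. Write $x=(x_1,\dots,x_N)$ with $x_i\in\R^{d_i}$, and $\bx_i:=(x_1,\dots,x_i)$. Functions of $\bx_i$ are also regarded as functions of $x$. When $i$ is fixed, we write
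\[
\by_i=(u,v),\qquad u=\by_{i-1}\in\R^{n_{i-1}},\quad v=y_i\in\R^{d_i}.
\]
Here $\R^{n_0}$ is a single point of unit mass. Let $p(x,\cdot)$, $x\in\R^d$, and $f$ be probability densities on $\R^d$, let $\mu\in\mathcal P(\R^d)$, and let $\nu(dy):=f(y)dy$. Denote by $\mu_i,\nu_i$ the marginals of $\mu,\nu$ on $\R^{n_i}$, and put
\begin{gather*}
p_i(x,\by_i):=\int p(x,y)\,dy_{i+1}\cdots dy_N,\qquad f_i(\by_i):=\int f(y)\,dy_{i+1}\cdots dy_N,\\
q_i(x,u,v):=\frac{p_i(x,u,v)}{p_{i-1}(x,u)},\qquad U_i:=\{f_i>0\},
\end{gather*}
so that $p_0=f_0=1$. The kernel $p$ is supposed to be positive and triangular, meaning that $p_i$ depends on $x$ only through $\bx_i$.

Given a coupling $\pi_{i-1}$ of $\mu_{i-1}$ and $\nu_{i-1}$, set
\begin{align*}
\bar\pi_{i-1}(d\bx_i\,du)&:=\pi_{i-1}(d\bx_{i-1}\,du)\,\mu_i(dx_i|\bx_{i-1}),\qquad\bar\pi_0:=\mu_1,\\
R_i(d\bx_i\,du\,dv)&:=\bar\pi_{i-1}(d\bx_i\,du)\,q_i(x,u,v)\,dv.
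\end{align*}
Let $\mathcal A_i$ be the set of laws of $(\bx_i,u,v)$ under which $(\bx_i,u)$ has law $\bar\pi_{i-1}$ and $(u,v)$ has law $\nu_i$. With $H$ the relative entropy, the $i$th variational problem is
\begin{equation}\label{V}
V_i:=\inf\{H(\pi\,\|\,R_i):\pi\in\mathcal A_i\}.
\end{equation}
For Borel functions $h_j:\R^{n_j}\to[0,\infty)$, let $P_0:=1$ and
\begin{equation}\label{P}
\begin{split}
\hat h_j(x,\by_{j-1})&:=\int_{\R^{d_j}}h_j(\by_{j-1},z)\,q_j(x,\by_{j-1},z)\,dz,\\
P_i(x,\by_i)&:=\prod_{j=1}^i\frac{h_j(\by_j)\,q_j(x,\by_j)}{\hat h_j(x,\by_{j-1})},
\end{split}
\end{equation}
where a quotient with denominator $0$ or $\infty$ is read as $0$. Euler's equations for (\ref{V}), namely (1.29) and (1.31) of \cite{MF}, can be written as
\begin{equation}\label{E}
f_i(\by_i)=\int_{\R^d}P_i(x,\by_i)\,\mu(dx)\quad\text{for a.e. }\by_i\in\R^{n_i},\qquad1\le i\le N.
\end{equation}
The couplings attached to a solution $(h_1,\dots,h_N)$ are
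\begin{equation}\label{pi}
\pi_i(d\bx_i\,d\by_i):=P_i(x,\by_i)\,\mu_i(d\bx_i)\,d\by_i.
\end{equation}
For $N=1$, (\ref{E}) is Schr\"odinger's functional equation. The main result of \cite{MF} reads as follows.

\begin{theorem}[\cite{MF}, Theorem 2.1]\label{thm1.2}
Let all $p_i$ and $f_i$ be continuous. Suppose that there are $\psi_i\in C(\R^{d_i})$ such that
\begin{equation}\label{convex}
v\mapsto\log p_i(x,u,v)+\psi_i(v)\quad\text{is convex for all $i$, $x$ and $u$.}
\end{equation}
Then (\ref{E}) has a measurable solution with $h_i(u,\cdot)$ continuous for each $u$. Each $h_i$ is unique up to a factor depending on $u$, and $\pi_i$ is the unique minimizer in (\ref{V}) if $V_i<\infty$.
\end{theorem}

The existence of a jointly continuous solution is posed as an open problem in \cite[Remark 2.3]{MF}. It is a stability question, because the kernel and both marginals of the $i$th equation vary with $u$. On compact spaces, Schr\"odinger potentials are known to depend continuously on the data (see \cite[Corollary 2.2]{M} and \cite{CCL}). On noncompact spaces, there are results on weak stability of the couplings \cite{M,GNB} and, under integrability assumptions, on stability of the potentials \cite{NW}. These do not give continuity at every point in the setting above, where $\mu$ and $\nu$ need not have any moments and $V_i$ may be infinite.

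We solve the problem affirmatively, under a hypothesis much weaker than (\ref{convex}). Weakening it matters, since (\ref{convex}) can fail for a one-dimensional diffusion with $C_b^\infty$ coefficients (Example \ref{ex1}). We also examine how far our hypothesis and our conclusion can be improved.

The results are stated in section \ref{sec:2}. Section \ref{sec:3} contains the lemmas and section \ref{sec:4} the main proofs. The applications and examples are verified in the Appendix.

\section{Main result}\label{sec:2}

We write $B(v,r)$ for an open ball and $|E|$ for the Lebesgue measure of a set $E$. Let $A\subset\R^d$ and let $L:\R^d\to[1,\infty)$ be Borel. We say that $q_i$ is \emph{$L$-thick on $A$} if, for every compact $K\subset\R^{n_i}$ and every $r>0$, there is $\delta>0$ such that
\begin{equation}\label{thick}
\bigl|\{z\in B(v,r/L(x)):q_i(x,u,z)\ge\delta\,q_i(x,u,v)\}\bigr|\ge\delta\,L(x)^{-d_i}
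\end{equation}
for all $x\in A$ and $(u,v)\in K$. Roughly speaking, $q_i(x,u,\cdot)$ has no peaks much narrower than $1/L(x)$. It may be arbitrarily steep. Replacing $q_i$ by $p_i$ does not change (\ref{thick}).

Our assumptions are the following.

\smallskip\noindent
(A0) Each $p(x,\cdot)$ is a probability density. For $1\le i\le N$, $p_i$ is positive, finite and continuous, and depends on $x$ only through $\bx_i$.

\smallskip\noindent
(A1) (i) $\nu$ has a Borel density $f$. (ii) $f_i\in C(\R^{n_i})$ for $1\le i\le N$.

\smallskip\noindent
(A2) There are Borel functions $L_i:\R^d\to[1,\infty)$ such that $q_i$ is $L_i$-thick on $\operatorname{supp}\mu$ for $1\le i\le N$, and
\begin{equation}\label{moment}
\int_{\R^d}\prod_{i=1}^NL_i(x)^{d_i}\,\mu(dx)<\infty.
\end{equation}

\begin{remark}
(A0) and (A1) are the assumptions (A0, i) and (A1) of \cite{MF}. Condition (\ref{convex}) implies (A2) with $L_i\equiv1$, for every $\mu$; see Corollary \ref{cor}, (i).
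\end{remark}

Existence, uniqueness and minimality require neither (\ref{convex}) nor (A1, ii).

\begin{proposition}\label{prop}
Under (A0) and (A1, i), the system (\ref{E}) has a Borel solution $(h_i)$. Any other solution satisfies $h_i'(u,v)=\gamma_i(u)h_i(u,v)$ a.e. on $U_{i-1}\times\R^{d_i}$, with $\gamma_i$ positive and Borel, and gives the same $\pi_i$. Moreover $\pi_i\in\mathcal A_i$, and
\begin{equation}\label{pyth}
H(\pi\,\|\,R_i)=H(\pi\,\|\,\pi_i)+H(\pi_i\,\|\,R_i)
\end{equation}
for every $\pi\in\mathcal A_i$ with $H(\pi\,\|\,R_i)<\infty$. Hence $\pi_i$ is the unique minimizer in (\ref{V}) if $V_i<\infty$.
\end{proposition}

We call a solution of (\ref{E}) \emph{regular} if
\[
h_i\in C(\R^{n_i})\quad\text{and}\quad\{h_i>0\}=U_i,\qquad1\le i\le N.
\]
Our main theorem is the following.

\begin{theorem}\label{main}
Under (A0)--(A2), the following statements hold.

\noindent(i) The system (\ref{E}) has a regular solution.

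\noindent(ii) A regular solution satisfies (\ref{E}) at every point. The $i$th components of two regular solutions differ on $U_{i-1}\times\R^{d_i}$ by a factor $\gamma_i\in C(U_{i-1};(0,\infty))$.

\noindent(iii) For a regular solution and $1\le i\le N$, the conditional distributions
\begin{align*}
\pi_i(d\bx_i|\by_i)&:=f_i(\by_i)^{-1}P_i(x,\by_i)\,\mu_i(d\bx_i),&&\by_i\in U_i,\\
\pi_i(d\bx_i\,dv|u)&:=f_{i-1}(u)^{-1}P_i(x,u,v)\,\mu_i(d\bx_i)\,dv,&&u\in U_{i-1},
\end{align*}
are probability measures that are continuous in total variation as functions of $\by_i$ and $u$, respectively. The first is equivalent to $\mu_i$.
\end{theorem}

Part (iii) strengthens \cite[Proposition 2.2]{MF}, which gives weak continuity of the second family for $i=2$.

\begin{corollary}\label{cor}
Suppose that (A1) holds. Theorem \ref{main} applies in each of the following cases.

\noindent(i) $\mu$ is arbitrary, (A0) holds, and there are $\psi_i\in C(\R^{n_i})$ such that $v\mapsto\log p_i(x,u,v)+\psi_i(u,v)$ is quasiconvex for all $i,x,u$. This includes the setting of Theorem \ref{thm1.2}.

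\noindent(ii) $\mu$ has compact support and (A0) holds.

\noindent(iii) $\mu$ is arbitrary, $d_1=\dots=d_N=1$, and $p$ is the transition density from time $0$ to time $1$ of
\[
dX_i=b_i(t,X_1,\dots,X_i)\,dt+\sigma_i(t,X_1,\dots,X_i)\,dZ_i,\qquad1\le i\le d.
\]
Here $Z$ is a Brownian motion in $\R^d$, the functions $b_i,\sigma_i$ are bounded and Lipschitz, and $\inf\sigma_i>0$.

\noindent(iv) $\int|x|^d\mu(dx)<\infty$, and $p$ is the time-one transition density of a uniformly nondegenerate diffusion with $C_b^\infty$ coefficients, whose drift and diffusion matrix have blocks of the form $b_i(\bx_i)$ and $a_{ij}(\bx_{\max(i,j)})$.
\end{corollary}

Next we turn to the sharpness of the two parts of (A2).

\begin{theorem}\label{sharp}
(i) Let (A0) hold. Suppose that (\ref{E}) has a regular solution for every $\mu$ and every density $f\in C_c^\infty(\R^d)$. Then $q_i$ is $1$-thick on every set $A$ on which $\bx_{i-1}$ is bounded, and on every set $A$ on which $p_{i-1}(x,\cdot)$ does not depend on $x$.

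In particular, suppose that each $q_i$ depends on $x$ only through $x_i$, as is always the case for $N=1$. Then a regular solution exists for all $\mu$ and all $\nu$ satisfying (A1) if and only if every $q_i$ is $1$-thick on $\R^d$.

\noindent(ii) Let $L_i\ge1$ be continuous functions of $\bx_i$, $1\le i\le N$. There is a kernel satisfying (A0), with each $q_i$ being $L_i$-thick on $\R^d$, that has the following property. For every $\mu$ and every density $f\in C_c(\R^d)$ with $f(0)>0$, a regular solution exists if and only if (\ref{moment}) holds.
\end{theorem}

\begin{remark}
For general triangular kernels, the necessary condition in (i) differs from $1$-thickness on $\R^d$ by the uniformity of $\delta$ as $|\bx_{i-1}|\to\infty$. We do not claim that this uniformity is necessary. We also do not know whether the moment assumption in Corollary \ref{cor}, (iv) can be removed for diffusions.
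\end{remark}

In the examples, $g$ denotes the standard normal density on $\R$. The first shows how restrictive (\ref{convex}) is. It also shows that the semiconvexity, uniform in $x$, that is stated for smooth diffusions in \cite[Remark 2.1, (i)]{MF} does not hold in general.

\begin{example}\label{ex1}
Let $\sigma(x):=(2+\cos x)^{-1}$. The transition density of $dX=\frac12\sigma\sigma'(X)dt+\sigma(X)dZ$ satisfies (\ref{convex}) for no function $\psi_1$. It is covered by Corollary \ref{cor}, (iii).
\end{example}

When (\ref{moment}) barely fails, there may be no continuous solution at all, regular or not. In particular, (\ref{convex}) cannot simply be deleted from Theorem \ref{thm1.2}.

\begin{example}\label{ex2}
Let $N=d=1$, $L(x):=\sqrt{1+x^2}$ and $p(x,y):=L(x)g(L(x)(y-\sin x))$. This kernel is $L$-thick on $\R$. There is $\mu$ with $\int L^sd\mu<\infty$ for all $s<1$ such that (\ref{E}) has no continuous solution for any density $f\in C_c((-1,1))$.
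\end{example}

Finally, continuity in Theorem \ref{main} cannot be upgraded, for instance to local H\"older continuity, by assuming that $p$ and the $f_i$ are smooth.

\begin{example}\label{ex3}
Let $N=d=2$, $p(x,y):=g(y_1-x_1)g(y_2-x_2)$ and $\mu:=\frac12(\delta_{(0,1)}+\delta_{(0,-1)})$. Let $\omega$ be any modulus of continuity. There is a density $f$, with $f_1$ and $f_2$ positive and $C^\infty$, such that every regular solution satisfies
\[
\limsup_{u\downarrow0}\ \max_{v=\pm1}\frac{|h_2(u,v)-h_2(0,v)|}{\omega(u)}=\infty.
\]
\end{example}

\section{Lemmas}\label{sec:3}

Fix $1\le\ell\le d$ and $\chi\in C_c(\R^d;[0,1])$ with $\int\chi\,d\mu>0$. Let $\mathcal D$ be the separable metrizable space of triples $\tau=(k,m,m')$ as in Theorem \ref{thm1.1} with $\int\chi\,dm>0$. The first lemma is a normalized version of \cite[Theorem 2.1 and Corollary 2.1]{M}.

\begin{lemma}\label{lm1}
For $\tau\in\mathcal D$, there is a unique pair $(\alpha_\tau,\beta_\tau)$ as in Theorem \ref{thm1.1} with $\int\chi\,d\alpha_\tau=1$. These are Radon measures, equivalent to $m$ and $m'$ respectively. The maps $\tau\mapsto\beta_\tau$ and $(\tau,v)\mapsto k(x,v)\alpha_\tau(dx)$ are vaguely continuous. The functions
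\[
(\tau,v)\mapsto\int k(x,v)\,\alpha_\tau(dx),\qquad(\tau,x)\mapsto\int k(x,v)\,\beta_\tau(dv)
\]
are lower semicontinuous, with values in $(0,\infty]$.
\end{lemma}

\begin{proof}
The product $\alpha\otimes\beta$ is nonzero and finite on compact sets, so the same holds for both factors. The density $dm/d\alpha=\int k\,d\beta$ is positive, so $\alpha$ is equivalent to $m$. Likewise $\beta$ is equivalent to $m'$. Hence $0<\int\chi\,d\alpha<\infty$, and the normalization determines the pair.

Testing the product against $\chi(x)\psi(v)$, with $\psi\in C_c(\R^\ell)$, shows that $\beta_\tau$ is vaguely continuous. Testing it against $\varphi(x)\psi(v)$, with $\int\psi\,d\beta_{\tau_0}>0$, then shows that $\alpha_\tau$ is vaguely continuous at $\tau_0$. Vague convergence is preserved under multiplication by locally uniformly convergent continuous functions, and total mass is lower semicontinuous under vague convergence. This gives the remaining claims.
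\end{proof}

The next lemma is the main estimate. It turns a bound in measure for a mixture of thick functions into a pointwise bound. We add the components of the mixture one dyadic scale at a time, on shrinking balls as in the iterations of De Giorgi and Moser.

\begin{lemma}\label{lm2}
Let $r,\delta>0$, $v_0\in\R^\ell$ and $B_s:=B(v_0,s)$. Let $k:\R^d\times\R^\ell\to(0,\infty)$ and $L:\R^d\to[1,\infty)$ be Borel, and let $\alpha\neq0$ be a $\sigma$-finite measure on $\R^d$. Suppose that, for $\alpha$-a.e. $x$,
\begin{equation}\label{thick2}
\bigl|\{z\in B(v,r/L(x)):k(x,z)\ge\delta k(x,v)\}\bigr|\ge\delta L(x)^{-\ell}\quad\text{for all }v\in B_{2r}.
\end{equation}
Suppose that $G(v):=\int k(x,v)\alpha(dx)$ is finite a.e. on $B_{3r}$, and put
\[
\lambda(dx):=\alpha(dx)\int_{B_{3r}}\frac{k(x,z)}{G(z)}\,dz.
\]
If an integer $J\ge1$ and a number $T>0$ satisfy
\begin{equation}\label{JT}
\int_{\{L\ge2^J\}}L^\ell\,d\lambda\le2^{-\ell-3}\delta,\qquad|B_{3r}\cap\{G>T\}|\le2^{-J\ell-1}\delta,
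\end{equation}
then $\sup_{B_r}G\le\kappa\,2^{J\ell}\,T\exp(2^\ell\kappa)$, where $\kappa:=2\delta^{-2}|B_r|$.
\end{lemma}

\begin{proof}
By (\ref{thick2}), for $v\in B_{2r}$ and every Borel set $E$ with $|E|\le\frac\delta2L(x)^{-\ell}$,
\begin{equation}\label{mean}
k(x,v)\le2\delta^{-2}L(x)^\ell\int_{B(v,r/L(x))\setminus E}k(x,z)\,dz.
\end{equation}
For $j\ge J$, define
\[
S_j(v):=\int_{\{L<2^j\}}k(x,v)\,\alpha(dx),\qquad r_j:=r+2^{1-j}r,\qquad M_j:=\sup_{B_{r_j}}S_j.
\]
Then $S_j\uparrow G$ everywhere and $r<r_j\le2r$. Take $E=B_{3r}\cap\{G>T\}$ in (\ref{mean}) and integrate over $\{L<2^J\}$ with respect to $\alpha$. This gives
\begin{equation}\label{start}
M_J\le\kappa\,2^{J\ell}\,T.
\end{equation}

Put $\varepsilon_j:=2^{j\ell}\lambda(\{L\ge2^j\})$ and $\Lambda:=2^{\ell+1}/\delta$. Summing a geometric series and using (\ref{JT}), we get
\begin{equation}\label{sum}
\sum_{j\ge J}\varepsilon_j\le2\int_{\{L\ge2^J\}}L^\ell\,d\lambda\le\frac1{2\Lambda}.
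\end{equation}
Let $E_j$ be the set of points of $B_{3r}$ at which $G=\infty$ or $G-S_j>\Lambda\varepsilon_jG$. By Tonelli's theorem,
\[
\int_{B_{3r}}\frac{G-S_j}{G}\,dz=\lambda(\{L\ge2^j\})=2^{-j\ell}\varepsilon_j.
\]
Chebyshev's inequality yields $|E_j|\le2^{-j\ell}/\Lambda=\frac\delta2\,2^{-(j+1)\ell}$; if $\varepsilon_j=0$, then $E_j$ is a null set. On $B_{3r}\setminus E_j$ we have $G\le2S_j$, because $\Lambda\varepsilon_j\le1/2$. Therefore
\[
S_{j+1}-S_j\le G-S_j\le2\Lambda\varepsilon_jS_j\quad\text{on }B_{3r}\setminus E_j.
\]
Let $v\in B_{r_{j+1}}$, so that $B(v,2^{-j}r)\subset B_{r_j}$. Take $E=E_j$ in (\ref{mean}) and integrate over $\{2^j\le L<2^{j+1}\}$:
\begin{align*}
S_{j+1}(v)-S_j(v)&\le2\delta^{-2}2^{(j+1)\ell}\int_{B(v,2^{-j}r)\setminus E_j}(S_{j+1}-S_j)\,dz\\
&\le2^\ell\kappa\cdot2\Lambda\varepsilon_jM_j.
\end{align*}
Thus $M_{j+1}\le(1+2^\ell\kappa\cdot2\Lambda\varepsilon_j)M_j$. By (\ref{sum}), $M_j\le M_J\exp(2^\ell\kappa)$ for all $j\ge J$. Use (\ref{start}) and let $j\to\infty$.
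\end{proof}

The last lemma treats one equation with a parameter. It will serve as the induction step.

\begin{lemma}\label{lm3}
Let $U$ be an open subset of a Euclidean space, or a single point. Let $k\in C(\R^d\times U\times\R^\ell;(0,\infty))$ and $F\in C(U\times\R^\ell)$, each $F(u,\cdot)$ being a probability density. Let $U\ni u\mapsto m_u\in\mathcal P(\R^d)$ be weakly continuous, each $m_u$ being equivalent to $\mu$. Suppose that there are Borel functions $L\ge1$ and $w\ge0$, with $L^\ell w\in L^1(\mu)$, such that

\noindent(a) $k$ is $L$-thick on $\operatorname{supp}\mu$, that is, (\ref{thick}) holds with $k,\ell$ in place of $q_i,d_i$ for compact sets $K\subset U\times\R^\ell$;

\noindent(b) locally in $u$, $m_u\le Cw\mu$ for some constant $C$.

\noindent Let $(\alpha_u,\beta_u)$ be the pair of Lemma \ref{lm1} for $\tau(u):=(k(\cdot,u,\cdot),m_u,F(u,v)dv)$, and put
\[
G(u,v):=\int k(x,u,v)\,\alpha_u(dx),\qquad h:=F/G,\qquad O:=\{F>0\}.
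\]
Then $G$ is finite on $O$, $h\in C(U\times\R^\ell)$ and $\{h>0\}=O$. The probability measures
\[
m_{u,v}(dx):=G(u,v)^{-1}k(x,u,v)\,\alpha_u(dx)
\]
are weakly continuous in $(u,v)\in O$. Locally on $O$, they satisfy $m_{u,v}\le CL^\ell w\mu$ for some constant $C$.
\end{lemma}

\begin{proof}
The marginal conditions give
\begin{equation}\label{marg}
\beta_u(dv)=h(u,v)\,dv,\qquad m_u(dx)=\alpha_u(dx)\int h(u,z)k(x,u,z)\,dz.
\end{equation}
They also show that, for each $u$, $G(u,\cdot)<\infty$ a.e. on $\{F(u,\cdot)>0\}$.

\emph{Step 1: continuity in $L^1_{\rm loc}$.} By Scheff\'e's lemma, $u\mapsto\tau(u)$ is continuous. By Lemma \ref{lm1}, $G$ is positive and lower semicontinuous. Hence $h$ is finite, upper semicontinuous and locally bounded. Let $u_n\to u$ and $0\le\psi\in C_c(\R^\ell)$. Dominated convergence gives
\[
\int\psi(v)\,(h(u_n,v)-h(u,v))^+\,dv\to0.
\]
The same integral without the positive part tends to $0$, since $\beta_{u_n}\to\beta_u$ vaguely. So $h(u_n,\cdot)\to h(u,\cdot)$ in $L^1_{\rm loc}(\R^\ell)$.

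\emph{Step 2: $G$ is locally bounded on $O$.} Fix $(u_0,v_0)\in O$ and write $B_s:=B(v_0,s)$. Choose $r,c>0$ and a compact neighborhood $Q$ of $u_0$ such that $c\le F\le1/c$ on $Q\times B_{3r}$ and (b) holds on $Q$. Let $\delta$ be given by (a) for $r$ and $K=Q\times\overline{B_{2r}}$. We apply Lemma \ref{lm2} to $k(\cdot,u,\cdot)$ and $\alpha_u$, and denote the measure $\lambda$ there by $\lambda_u$.

Since $1/G\le h/c$ on $Q\times B_{3r}$, (\ref{marg}) gives $\lambda_u\le m_u/c\le(C/c)w\mu$. As $L^\ell w\in L^1(\mu)$, a single $J$ satisfies the first inequality in (\ref{JT}) for all $u\in Q$.

Put $\eta:=2^{-J\ell-1}\delta$. Since $h(u_0,\cdot)>0$ a.e. on $B_{3r}$, there is $t>0$ with $|B_{3r}\cap\{h(u_0,\cdot)<2t\}|\le\eta/2$. By Step 1, after shrinking $Q$,
\[
|B_{3r}\cap\{h(u,\cdot)<t\}|\le\eta,\qquad u\in Q.
\]
So the second inequality in (\ref{JT}) holds with $T=1/(ct)$ for all $u\in Q$. By Lemma \ref{lm2}, $G$ is bounded on $Q\times B_r$. Hence $h\ge c'$ there, for some $c'>0$.

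\emph{Step 3: continuity.} Let $\delta'$ be given by (a) for $r/2$ and $K$. For $x\in\operatorname{supp}\mu$ and $(u,v)\in Q\times B_{r/2}$,
\[
\int h(u,z)k(x,u,z)\,dz\ge c'(\delta')^2L(x)^{-\ell}k(x,u,v).
\]
Together with (\ref{marg}) and (b), this gives
\begin{equation}\label{dom}
k(x,u,v)\,\alpha_u(dx)\le C'L(x)^\ell w(x)\,\mu(dx),\qquad(u,v)\in Q\times B_{r/2}.
\end{equation}
The measures on the left are vaguely continuous by Lemma \ref{lm1} and are dominated by one finite measure. They are therefore weakly continuous, and their total mass $G$ is continuous. This proves the assertions on $m_{u,v}$, and shows that $h$ is continuous and positive on $O$. Outside $O$, the nonnegative upper semicontinuous function $h$ vanishes, so it is continuous at those points too (compare the proof of \cite[Lemma 3.4]{MF}).
\end{proof}

\section{Proof of main results}\label{sec:4}

As in \cite{MF}, we solve the $i$th equation separately for each $u$, which leaves a factor depending on $u$ to be chosen. In \cite{MF} it is fixed by evaluating $h_i$ along a measurable selection. We fix it instead by $\int\chi\,d\alpha_u=1$. One function $\chi$ serves for all $u$, because all conditional laws of $x$ are equivalent to $\mu$. Lemma \ref{lm3} then carries continuity from one equation to the next, at the cost of a factor $L_i^{d_i}$ in the dominating measure.

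\begin{proof}[Proof of Proposition \ref{prop}]
\emph{Existence.} We construct $h_i$ by induction, together with a Borel set $D_i\subset\{0<f_i<\infty\}$ with $\nu_i(D_i)=1$, such that
\begin{equation}\label{m}
m_{\by_i}(dx):=f_i(\by_i)^{-1}P_i(x,\by_i)\,\mu(dx)
\end{equation}
is a probability measure equivalent to $\mu$ for every $\by_i\in D_i$. For $i=0$, $D_0$ is a point and (\ref{m}) is $\mu$.

Suppose that this has been done up to $i-1$. For $u\in D_{i-1}$, the function $F(u,v):=f_i(u,v)/f_{i-1}(u)$ is a probability density in $v$. The map
\[
D_{i-1}\ni u\mapsto(q_i(\cdot,u,\cdot),m_u,F(u,v)dv)\in\mathcal D
\]
is Borel by Fubini's theorem. Let $(\alpha_u,\beta_u)$ be the corresponding pair. By Lemma \ref{lm1}, $G(u,v):=\int q_i(x,u,v)\alpha_u(dx)$ is positive and Borel. Define
\begin{equation}\label{h}
\begin{gathered}
D_i:=\{(u,v):u\in D_{i-1},\ 0<F(u,v)<\infty,\ G(u,v)<\infty\},\\
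h_i:=F/G\ \text{ on }D_i,\qquad h_i:=0\ \text{ elsewhere}.
\end{gathered}
\end{equation}
Let $u\in D_{i-1}$. The second marginal condition is $G(u,v)\beta_u(dv)=F(u,v)dv$. It shows that $\beta_u(dv)=h_i(u,v)dv$, and that $\nu_i(D_i)=1$. The first marginal condition now reads $m_u=\hat h_i(\cdot,u)\alpha_u$. In particular,
\begin{equation}\label{finite}
0<\hat h_i(\cdot,u)<\infty\quad\mu\text{-a.e.},\qquad u\in D_{i-1}.
\end{equation}
Hence, for $(u,v)\in D_i$,
\begin{equation}\label{rec}
P_i(x,u,v)\,\mu(dx)=f_i(u,v)\,\frac{q_i(x,u,v)\,\alpha_u(dx)}{G(u,v)}.
\end{equation}
This proves the claim on (\ref{m}), and (\ref{E}) on $D_i$. Outside $D_i$, we have $P_i=0$ everywhere and $f_i=0$ a.e. So (\ref{E}) holds. By (\ref{finite}), $\int P_i(x,u,v)dv=P_{i-1}(x,u)$ for $\mu\otimes du$-a.e. $(x,u)$. Therefore $\pi_i\in\mathcal A_i$.

\emph{Uniqueness.} Let $(h_j')$ be another solution, and suppose inductively that $P'_{i-1}=P_{i-1}$ holds $\mu\otimes du$-a.e. For $u\in D_{i-1}$, put $\alpha'_u:=m_u/\hat h_i'(\cdot,u)$, with the convention following (\ref{P}). For a.e. such $u$, (\ref{E}) says that
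\[
q_i(x,u,v)\,\alpha_u'(dx)\,h_i'(u,v)\,dv
\]
has second marginal $F(u,v)dv$. Its first marginal is at most $m_u$ and has mass one, so it equals $m_u$. By Lemma \ref{lm1}, $h_i'(u,\cdot)=\gamma_i(u)h_i(u,\cdot)$ a.e., where $\gamma_i(u):=1/\int\chi\,d\alpha'_u\in(0,\infty)$ is Borel. This factor cancels in (\ref{P}), so $P_i'=P_i$ holds $\mu\otimes d\by_i$-a.e.

\emph{The identity (\ref{pyth}).} This is a Pythagorean identity in the sense of Csisz\'ar \cite{C}. We use a known truncation argument (see \cite{ST,Nu}). Let $\pi\in\mathcal A_i$ with $H(\pi\,\|\,R_i)<\infty$. Put $a:=\log h_i$ and $b:=\log\hat h_i$. By their marginals, both $\pi$ and $\pi_i$ are concentrated on the set $\Omega$ where $a$ and $b$ are finite. With $s:=a-b$ on $\Omega$, we have $\pi_i=1_\Omega e^sR_i$, and so $\pi\ll\pi_i$.

Let $a_n,b_n$ be the truncations of $a,b$ to $[-n,n]$, and $s_n:=a_n-b_n$. Then $s_n^\pm\uparrow s^\pm$ on $\Omega$. Since $a$ is a function of $(u,v)$ and $b$ is a function of $(\bx_i,u)$, we have $\int s_n\,d\pi=\int s_n\,d\pi_i$. Monotone convergence gives
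\[
\int s^+d\pi+\int s^-d\pi_i=\int s^+d\pi_i+\int s^-d\pi.
\]
The left side is finite. Indeed, $s^-e^s\le1$, and Young's inequality gives $\int s^+d\pi\le H(\pi\,\|\,R_i)+\int_\Omega e^{s^+}dR_i<\infty$. Hence $s\in L^1(\pi)$ and $\int s\,d\pi=\int s\,d\pi_i=H(\pi_i\,\|\,R_i)$. Integrating $\log(d\pi/dR_i)=\log(d\pi/d\pi_i)+s$ with respect to $\pi$ yields (\ref{pyth}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By (A1, ii), the sets $U_i$ are open and $U_i\subset U_{i-1}\times\R^{d_i}$. Let $W_i:=\prod_{j\le i}L_j^{d_j}$, which belongs to $L^1(\mu)$ by (\ref{moment}). For the solution (\ref{h}), we claim that

\smallskip\noindent
$(*)_i$\quad $D_i=U_i$, the map $U_i\ni\by_i\mapsto m_{\by_i}$ is weakly continuous, and $m_{\by_i}\le CW_i\mu$ locally on $U_i$.

\smallskip\noindent
This is trivial for $i=0$. If $(*)_{i-1}$ holds, then Lemma \ref{lm3} applies with $U=U_{i-1}$, $k=q_i$, $\ell=d_i$, $L=L_i$ and $w=W_{i-1}$. In view of (\ref{rec}), it gives $(*)_i$. It also shows that $h_i$ is continuous on $U_{i-1}\times\R^{d_i}$ and that $\{h_i>0\}=U_i$. Since $D_i=U_i$, (\ref{E}) holds at every point.

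(i) It remains to obtain continuity at points with $u\notin U_{i-1}$, for $i\ge2$. For $u\in U_{i-1}$, set
\[
\rho(u):=\min\{1,\operatorname{dist}(u,U_{i-1}^c)\},\qquad\gamma(u):=\frac{\rho(u)}{1+\max_{|z|\le1}h_i(u,z/\rho(u))}.
\]
The function $\gamma$ is positive and continuous, and $\gamma(u)h_i(u,v)\le\rho(u)$ whenever $|v|\le1/\rho(u)$. Hence $\gamma h_i$, extended by zero, is continuous on $\R^{n_i}$. Replacing $h_i$ by $\gamma h_i$ changes none of the $P_j$. Doing this for each $i\ge2$ gives a regular solution.

(ii) Let $(h_i')$ be another regular solution. By Proposition \ref{prop},
\[
h_i'(u,v)h_i(u,z)=h_i'(u,z)h_i(u,v)
\]
a.e. on $U_{i-1}\times\R^{d_i}\times\R^{d_i}$, and thus everywhere on this set by continuity. So $h_i'/h_i$ does not depend on $v$ on $U_i$. As $U_i$ is open and projects onto $U_{i-1}$, this quotient defines $\gamma_i\in C(U_{i-1};(0,\infty))$. Consequently $P_i'=P_i$ everywhere, and $(h_i')$ satisfies (\ref{E}) at every point.

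(iii) By (ii), we may work with (\ref{h}). The total masses and the equivalence to $\mu_i$ follow from (\ref{m}). By Lemma \ref{lm1}, each $\hat h_j(x,\cdot)$ is positive and lower semicontinuous on $U_{j-1}$. Hence $P_i(x,\cdot)$ is upper semicontinuous on $U_i$ for every $x$. Let $y^n\to y$ in $U_i$. By $(*)_i$ and dominated convergence,
\[
\int(P_i(x,y^n)-P_i(x,y))^+\mu(dx)\to0.
\]
The same integral without the positive part equals $f_i(y^n)-f_i(y)$, which tends to $0$. So $P_i(\cdot,y^n)\to P_i(\cdot,y)$ in $L^1(\mu)$, which proves the continuity of the first family.

Now let $u_n\to u$ in $U_{i-1}$. The quantity
\[
\int\left(\frac{P_i(x,u,v)}{f_{i-1}(u)}-\frac{P_i(x,u_n,v)}{f_{i-1}(u_n)}\right)^+\mu(dx)
\]
is at most $f_i(u,v)/f_{i-1}(u)$, and tends to $0$ when $(u,v)\in U_i$. Its integral in $v$ therefore tends to $0$. Since the second family consists of probability measures, it is continuous in total variation.
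\end{proof}

The first part of Theorem \ref{sharp} is in the spirit of the equivalence between Harnack's principle and Harnack's inequality in potential theory \cite{LW}.

\begin{proof}[Proof of Theorem \ref{sharp}]
We begin with an observation. If $f\in C_c(\R^d)$ and $(h_j)$ is regular, then each $h_j$ has compact support. Thus $\hat h_j$ is continuous, and
\begin{equation}\label{hat}
0<\hat h_j\le\max h_j\quad\text{on }\R^d\times U_{j-1}.
\end{equation}
It follows that $P_j$ is continuous on $\R^d\times U_{j-1}\times\R^{d_j}$ and positive on $\R^d\times U_j$.

(i) Suppose that $q_i$ is not $1$-thick on such a set $A$. Then there are $r>0$, points $x^n\in A$ and a bounded sequence $(u_n,v_n)$ such that
\[
E_n:=\{z\in B(v_n,r):q_i(x^n,u_n,z)\ge4^{-n}q_i(x^n,u_n,v_n)\}
\]
has measure less than $4^{-n}$. This property survives passing to a subsequence and relabeling. So we may assume that $(u_n,v_n)\to(u_0,v_0)$ and $|v_n-v_0|<r/2$.

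Let $\mu:=\sum_{n\ge1}2^{-n}\delta_{x^n}$. Choose a density $f\in C_c^\infty(\R^d)$ with $f_i(u_0,v_0)>0$ and $f_i(u,v)=0$ for $|v-v_0|\ge r/2$. Let $(h_j)$ be a regular solution. For large $n$, we have $(u_n,v_n)\in U_i$, and we put $\theta_n(z):=P_i(x^n,u_n,z)$. Then
\begin{equation}\label{low}
\int\theta_n(z)\,dz=P_{i-1}(x^n,u_n)\ge c>0
\end{equation}
for large $n$. If $\bx_{i-1}$ is bounded on $A$, the lower bound follows by compactness, since $P_{i-1}$ depends on $x$ only through $\bx_{i-1}$. In the other case, it holds because $P_{i-1}(x^n,u_n)=P_{i-1}(x^1,u_n)$.

On the other hand, (\ref{E}) gives $2^{-n}P_i(x^n,\cdot)\le\max f_i$ a.e., and hence everywhere on $U_{i-1}\times\R^{d_i}$. Thus $\theta_n\le2^n\max f_i$. The function $\theta_n$ vanishes outside $B(v_n,r)$, and on $B(v_n,r)\setminus E_n$,
\[
\theta_n(z)\le\frac{\max h_i}{h_i(u_n,v_n)}\,4^{-n}\,\theta_n(v_n).
\]
Since $h_i(u_n,v_n)\to h_i(u_0,v_0)>0$ and $|E_n|<4^{-n}$, we obtain $\int\theta_n\,dz=O(2^{-n})$. This contradicts (\ref{low}).

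For the equivalence, take $A=\{\bx_{i-1}=0\}$ for necessity, and use Theorem \ref{main} for sufficiency.

(ii) Let $p:=\prod_iq_i$, where
\[
q_i(x,\by_i):=c_iL_i(x)^{d_i}\exp(-L_i(x)|y_i|)
\]
and $c_i$ is the normalizing constant. Then (A0) holds. Since $q_i(x,u,z)\ge e^{-r}q_i(x,u,v)$ for $z\in B(v,r/L_i(x))$, each $q_i$ is $L_i$-thick on $\R^d$. So (\ref{moment}) is sufficient, by Theorem \ref{main}.

Conversely, let $(h_j)$ be regular. Each $h_j$ is positive at the origin. By (\ref{E}) and (\ref{hat}), there is $c>0$ such that $f(y)\ge c\int p(x,y)\mu(dx)$ for a.e. $y$ near $0$. Let $y\to0$ along such points. Fatou's lemma gives $\int p(x,0)\mu(dx)<\infty$, which is (\ref{moment}).
\end{proof}

\appendix
\section{Proofs of Corollary \ref{cor} and Examples \ref{ex1}--\ref{ex3}}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) A quasiconvex function $\Psi$ satisfies $\Psi(v)\le\max\{\Psi(z),\Psi(2v-z)\}$. So $\Psi\ge\Psi(v)$ on at least half of $B(v,r)$. Since $\psi_i$ is locally bounded, $q_i$ is $1$-thick on $\R^d$.

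(ii) On compact sets, $q_i$ lies between two positive constants. So it is $1$-thick on $\operatorname{supp}\mu$.

For the remaining cases we use Aronson's estimate \cite{A}. Consider a uniformly nondegenerate diffusion whose coefficients are bounded, continuous, and uniformly Lipschitz in space, so that its generator can be written in divergence form. Its transition density from time $0$ to time $1$ is continuous and lies between
\begin{equation}\label{aronson}
C^{-1}e^{-C|x-y|^2}\quad\text{and}\quad Ce^{-|x-y|^2/C}.
\end{equation}
Here $C$ depends only on the dimension, the bounds on the coefficients, and the ellipticity and spatial Lipschitz constants. In (iii) and (iv), $(X_1,\dots,X_i)$ is itself such a diffusion. By (\ref{aronson}) and dominated convergence, $p_i$ is continuous, so it is the continuous transition density of this diffusion. Hence (A0) holds.

(iii) Given the path $\zeta$ of $(X_1,\dots,X_{i-1})$, the process $X_i$ is a one-dimensional diffusion with coefficients $b_i(t,\zeta(t),\cdot)$ and $\sigma_i(t,\zeta(t),\cdot)$. Let $\Pi^\zeta(z,\cdot)$ be its law at time $1$ when it starts from $z$. If $x_i\ge0$ and an interval $I$ lies to the left of an interval $I'$, then
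\[
\Pi^\zeta(0,I)\,\Pi^\zeta(x_i,I')\ge\Pi^\zeta(0,I')\,\Pi^\zeta(x_i,I).
\]
This is the inequality of Karlin and McGregor \cite{KM}: two independent copies that end in reversed order must meet, and one exchanges them at their first meeting time.

Let $I,I'\subset[-R,R]$ have equal length. By (\ref{aronson}), $\Pi^\zeta(0,I')\ge c_R\Pi^\zeta(0,I)>0$, with $c_R>0$ independent of $\zeta$, $I$ and $I'$. Therefore $\Pi^\zeta(x_i,I')\ge c_R\Pi^\zeta(x_i,I)$. Integrate this over the event that $\zeta(1)$ lies in a ball around $u$, and shrink the ball and the intervals. By the continuity of $p_i$,
\[
p_i(x,u,z)\ge c_R\,p_i(x,u,v),\qquad-R<v<z<R.
\]
If $x_i\le0$, the same inequality holds for $-R<z<v<R$, by symmetry. So $q_i$ is $1$-thick on $\R^d$.

(iv) Sheu's gradient estimate \cite{S}, applied to $(X_1,\dots,X_i)$, gives
\[
|D_{\by_i}\log p_i(x,\by_i)|\le C(1+|\bx_i-\by_i|).
\]
Put $L_i(x):=1+|\bx_i|$. For $(u,v)$ in a compact set, the oscillation of $\log p_i(x,u,\cdot)$ on $B(v,r/L_i(x))$ is then bounded uniformly in $x$. So $q_i$ is $L_i$-thick on $\R^d$. Finally, $\prod_iL_i^{d_i}\le(1+|x|)^d$ gives (\ref{moment}).
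\end{proof}

\begin{proof}[Proof of Example \ref{ex1}]
Let $\phi(y):=2y+\sin y$. By It\^o's formula, $\phi(X)$ is a Brownian motion, so $p(x,y)=\phi'(y)g(\phi(y)-\phi(x))$. Suppose that (\ref{convex}) holds. Since $\phi(\R)=\R$, there is then a function $\tilde\psi$ such that $t\phi+\tilde\psi$ is convex for every $t\in\R$. Divide by $|t|$ and let $t\to\pm\infty$. It follows that $\phi$ is affine, which is false.
\end{proof}

\begin{proof}[Proof of Example \ref{ex2}]
On the half of $B(v,r/L(x))$ that faces $\sin x$, we have $|z-\sin x|\le\max\{|v-\sin x|,r/L(x)\}$. Hence $p(x,z)\ge e^{-r^2/2}p(x,v)$ there, and $p$ is $L$-thick.

Choose $a_n\in[n2^n,n2^n+2\pi]$ so that $(\sin a_n)$ is dense in $[-1,1]$, and let $\mu:=\sum_{n\ge1}2^{-n}\delta_{a_n}$. Then $\int L^sd\mu<\infty$ for $s<1$. Suppose that $h$ is a continuous solution. By Proposition \ref{prop} and (\ref{h}), $h$ vanishes outside $[-1,1]$ and $h\not\equiv0$. So $0<\hat h\le\max h$. By (\ref{E}) and continuity,
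\[
2^{-n}h(y)\,p(a_n,y)\le\max h\cdot\max f,\qquad y\in\R.
\]
Taking $y=\sin a_n$ gives $h(\sin a_n)=O(1/n)$. Every tail of $(\sin a_n)$ is dense in $[-1,1]$, so $h\equiv0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Example \ref{ex3}]
Fix a nonzero $\varphi\in C_c^\infty((0,1);[0,1])$. For $n\ge1$, let
\[
a_n:=\int g(v)\varphi(v-n)\tanh v\,dv\in(0,1).
\]
Choose $u_n\downarrow0$ with $\omega(u_n)\le a_n/n$, and $\theta_n\in C^\infty(\R;[0,1])$ with $\theta_n(0)=0$ and $\theta_n(u_n)=1$. Define $f(u,v):=g(u)F(u,v)$, where
\[
F(u,v):=g(v)\Bigl\{1+\frac12\sum_{n\ge1}\theta_n(u)\bigl(\varphi(-v-n)-\varphi(v-n)\bigr)\Bigr\}.
\]
The sum is locally finite, odd in $v$, and at most $1$ in absolute value. So $f$ is a smooth positive density, and $f_1=g$.

Let $(h_1,h_2)$ be regular. By Theorem \ref{main}, the numbers $\hat h_2((0,\pm1),u)$ are positive and finite, and for all $(u,v)$,
\[
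F=F_++F_-,\qquad F_\pm(u,v):=\frac{h_2(u,v)\,g(v\mp1)}{2\hat h_2((0,\pm1),u)}.
\]
Thus $F_\pm=c(u)h_2(u,v)g(v)e^{\pm(v+\xi(u))}$ for some $c(u)>0$ and $\xi(u)\in\R$. Since $\int F_\pm\,dv=1/2$, the number $\xi(u)$ is a zero of
\[
\Psi_u(\xi):=\int F(u,v)\tanh(v+\xi)\,dv.
\]
The function $\Psi_u$ is strictly increasing and $1$-Lipschitz, and $\Psi_u(0)=-\sum_n\theta_n(u)a_n$. Hence $\xi(0)=0$ and $\xi(u_n)\ge a_n$. As $F(u,1)=F(u,-1)$,
\[
\Gamma(u):=\frac{h_2(u,-1)}{h_2(u,1)}=\frac{\cosh(\xi(u)+1)}{\cosh(\xi(u)-1)}=\frac{1+\tanh1\,\tanh\xi(u)}{1-\tanh1\,\tanh\xi(u)}.
\]
Therefore $\Gamma(u_n)-\Gamma(0)\ge2\tanh1\,\tanh a_n\ge a_n\ge n\,\omega(u_n)$. Since $h_2$ is continuous and positive, the claim follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} D. G. Aronson, Non-negative solutions of linear parabolic equations, Ann. Scuola Norm. Sup. Pisa 22 (1968), 607--694.

\bibitem{B} A. Beurling, An automorphism of product measures, Ann. of Math. 72 (1960), 189--200.

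\bibitem{CCL} G. Carlier, L. Chizat and M. Laborde, Displacement smoothness of entropic optimal transport, arXiv:2210.00225.

\bibitem{C} I. Csisz\'ar, $I$-divergence geometry of probability distributions and minimization problems, Ann. Probab. 3 (1975), 146--158.

\bibitem{F} R. Fortet, R\'esolution d'un syst\`eme d'\'equations de M. Schr\"odinger, J. Math. Pures Appl. 19 (1940), 83--105.

\bibitem{GNB} P. Ghosal, M. Nutz and E. Bernton, Stability of entropic optimal transport and Schr\"odinger bridges, J. Funct. Anal. 283 (2022), 109622.

\bibitem{J} B. Jamison, Reciprocal processes, Z. Wahrsch. Verw. Gebiete 30 (1974), 65--86.

\bibitem{KM} S. Karlin and J. McGregor, Coincidence probabilities, Pacific J. Math. 9 (1959), 1141--1164.

\bibitem{K} H. Knothe, Contributions to the theory of convex bodies, Michigan Math. J. 4 (1957), 39--52.

\bibitem{LW} P. A. Loeb and B. Walsh, The equivalence of Harnack's principle and Harnack's inequality in the axiomatic system of Brelot, Ann. Inst. Fourier 15 (1965), 597--600.

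\bibitem{M} T. Mikami, Regularity of Schr\"odinger's functional equation in the weak topology and moment measures, J. Math. Soc. Japan 73 (2021), 99--123.

\bibitem{MF} T. Mikami and J. Feng, A system of Schr\"odinger's problems and functional equations, arXiv:2501.00719.

\bibitem{Nu} M. Nutz, Introduction to Entropic Optimal Transport, lecture notes, Columbia University, 2022.

\bibitem{NW} M. Nutz and J. Wiesel, Stability of Schr\"odinger potentials and convergence of Sinkhorn's algorithm, Ann. Probab. 51 (2023), 699--722.

\bibitem{R} M. Rosenblatt, Remarks on a multivariate transformation, Ann. Math. Statist. 23 (1952), 470--472.

\bibitem{ST} W. Schachermayer and J. Teichmann, Characterization of optimal transport plans for the Monge--Kantorovich problem, Proc. Amer. Math. Soc. 137 (2009), 519--529.

\bibitem{S} S.-J. Sheu, Some estimates of the transition density of a nondegenerate diffusion Markov process, Ann. Probab. 19 (1991), 538--561.

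\end{thebibliography}

\end{document}
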